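# Economical Representations of Novel Tasks Are Nearly Orthogonal to the Task-Vector Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers retrieve familiar tasks through a low-dimensional subspace of task vectors and appear to solve novel tasks elsewhere. Yan, Yang and Zhong proved that at least one out-of-distribution (OOD) task must be represented away from this subspace, and they left an orthogonality theorem open. We strengthen their separation bound and prove such a theorem. Suppose the OOD predictions have a log-concave law, and let $\tau$ be the share of their variance in the top $k$ principal components, where $k$ is the dimension of the task subspace. For any encoder and any Lipschitz decoder, the fraction of hidden-state variance inside the task subspace is at most $1-\kappa^{-2}+O(\tau\log^2(e/\tau))$. Here $\kappa\ge1$ compares the spread of the representation with the least spread that permits decoding. The leading term is exact, and the Dirichlet prior attains the second term up to a constant. The proof rests on a dimension-free bound for the variance of a log-concave vector that a limited amount of information can explain.

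## 1 Introduction

A language model can infer a task from its context in two ways: it can recognize a task from training, or it can learn a new one. Yan, Yang and Zhong [1] linked these modes to the geometry of hidden states. In their experiments, retrieval takes place in the span $\mathcal T$ of a few task vectors, while OOD hidden states have a small projection $R^2$ onto $\mathcal T$. Two questions follow. *How much of an OOD representation must lie outside $\mathcal T$? When is it nearly orthogonal to $\mathcal T$?*

**Challenges: a separation does not control an angle.** Theorem 2 of [1] addresses the first question. Suppose the predictions have local dimension $d_0$ and are decoded to accuracy $\delta$ by an $L$-Lipschitz map from representations $\mu_\star(z)$ of diameter at most $M$. Then

$$\sup_z \operatorname{dist}(\mu_\star(z),\mathcal S)\ \ge\ \frac{c-\delta}{L}-\frac{M}{2^{d_0/k}-1},\tag{1}$$

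where $\mathcal S$ is a translate of $\mathcal T$, $k=\dim\mathcal T$, and $c$ is a local constant. This bound concerns one task, and it loses a constant factor. Both features prevent a conclusion about $R^2$. To show that $R^2$ is small, one must place *almost all* of the variance outside $\mathcal T$.

**From packing to information.** We treat the task subspace as a channel with $k$ coordinates and bound the prediction variance that such a channel can explain. Our results are as follows.

1. **The complement must carry almost all of the necessary variance.** We prove a mean-square separation bound with the exact leading constant (Sec. 4.1).
2. **Separation holds for almost all tasks.** Under the hypotheses of [1], their bound holds outside a set of probability $2^{-d_0}$, and their worst-case constant doubles (Sec. 4.2).
3. **Economical representations are nearly orthogonal to $\mathcal T$.** We bound $R^2$ and give two mechanisms that make it small (Sec. 5).
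4. **The bounds on variance and $R^2$ are optimal**, including their logarithmic factors (Sec. 6).

## 2 Related work

**Task vectors and OOD geometry.** Task vectors were identified in [2, 3]. The closest result to ours is the packing obstruction of [1] (their Theorem 2, stated formally as Theorem 4). We use their framework, which needs access only to hidden states.

**Nonlinear widths.** Covering arguments for Lipschitz decoders underlie the theory of Lipschitz widths [4], and Sec. 4.2 is an argument of this kind. For continuous encoders, the Borsuk–Ulam method of [5] removes the second term of (1). It still produces only one distant task and gives no bound on $R^2$. We assume no continuity of the encoder.

**Log-concave measures.** We use Eldan's stochastic localization [6], as presented in [7]. Using it to compare log-concave and Gaussian vectors is an idea of Eldan and Lehec [8]. Counting the large eigenvalues of its covariance process through trace potentials is due to Guan [9] and was developed by Klartag and Lehec [10]. We derive the decay rate that we need from Letwin's inequality for quadratic forms [11]. That inequality also follows, with another constant, from the recent proof of the KLS conjecture [12]. The passage from subgaussian tails to mutual information is the argument of Russo and Zou [13].

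## 3 Setup

For a random vector, write $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. Logarithms are natural.

**Tasks.** As in [1], fix a current token $a_\star$ in a vocabulary of size $V$, and let $p=p(z)$ be the next-token distribution of task $z$. Draw $z$ from an OOD law $\pi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}(p)$, padded with zeros. For a task subspace $\mathcal T\subset\mathbb R^d$ of dimension $k\ge1$, set

$$\sigma^2=\operatorname{Var}(p)>0,\qquad \tau=\frac{\lambda_1+\dots+\lambda_k}{\sigma^2}.$$

We call $p$ *log-concave* if it has a log-concave density on an affine subspace. In the dice and Markov-chain experiments of [1], $p\sim\operatorname{Dir}(\mathbf 1_V)$. This law is log-concave, with

$$\sigma^2=\frac{V-1}{V(V+1)},\qquad \tau=\frac{k}{V-1}.$$

**Representations.** A representation is a square-integrable random vector $h\in\mathbb R^d$, jointly distributed with $z$. It may be the hidden state $h_t$ at a finite position, the cell mean $\mathbb E[h_t\mid z,s_t=a_\star]$, or the limiting cell mean $\mu_\star(z)$.

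**Definition 1.** Let $L>0$ and $0\le\delta<\sigma$. We call $h$ *$(L,\delta)$-decodable* if $\mathbb E\|g(h)-p\|^2\le\delta^2$ for some map $g$ that is $L$-Lipschitz on a set containing $h$ almost surely.

Define

$$v_\parallel=\operatorname{Var}(P_{\mathcal T}h),\quad v_\perp=\operatorname{Var}(P_{\mathcal T^\perp}h),\quad R^2=\frac{v_\parallel}{v_\parallel+v_\perp},\quad \kappa=\frac{L\sqrt{\operatorname{Var}(h)}}{\sigma-\delta}.$$

For an independent copy $Y'$ of $Y$, we have $\operatorname{Var}(Y)=\frac12\mathbb E\|Y-Y'\|^2$. Hence $\operatorname{Var}(g(h))\le L^2\operatorname{Var}(h)$, and the triangle inequality gives $\kappa\ge1$. A representation is *economical* when $\kappa$ is close to $1$.

Finally, let $\varphi(x)=x\log(e/x)$ for $0<x\le1$ and $\varphi(x)=1$ for $x\ge1$. This function is concave and nondecreasing, and $\varphi(x)\ge\min\{x,1\}$.

## 4 OOD inference operates outside the task subspace

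### 4.1 A sharp mean-square separation

**Theorem 1 (Variance outside the task subspace).** *Let $p$ be log-concave and let $h$ be $(L,\delta)$-decodable. For every $k$-dimensional subspace $\mathcal T$ and every translate $\mathcal S$ of it,*

$$\mathbb E\operatorname{dist}(h,\mathcal S)^2\ \ge\ v_\perp\ \ge\ \frac{(\sigma-\delta)^2}{L^2}-\frac{C\sigma^2}{L^2}\,\varphi\!\left(\tau\log\Big(e+\frac{L^2v_\parallel}{\tau\sigma^2}\Big)\right),\tag{2}$$

*where $C=10^4$.*

The first term on the right is the least *total* variance of any $(L,\delta)$-decodable representation. As $\tau\to0$, the complement of $\mathcal T$ must therefore supply essentially all of this variance by itself. This remains true when $L^2v_\parallel/\sigma^2$ is as large as $e^{o(1/\tau)}$.

The theorem needs no boundedness of $h$, no uniform accuracy, and no long-context limit. Sec. A.1 gives the proof.

### 4.2 Almost all tasks are separated

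The local hypotheses of [1] do not mention a law $\pi$, but they always provide one. Its predictions, after an orthogonal projection, are uniform on a $d_0$-dimensional ball. Theorems 1 and 3 apply to these projected predictions with $\tau=k/d_0$ whenever $k\le d_0$. For this law we also have a direct comparison with [1], valid at all parameter values.

**Theorem 2 (Informal; separation for almost all tasks).** *Under the hypotheses of the packing obstruction in [1], its lower bound holds for all tasks outside a set of probability at most $2^{-d_0}$. For the worst-case task, it holds with $c$ replaced by $2c$.*

The formal statement is in Sec. A.2.

## 5 Near-orthogonality of OOD representations

**Theorem 3 (Near-orthogonality).** *Under the hypotheses of Theorem 1, with $C_\delta=C(1-\delta/\sigma)^{-2}$,*

$$R^2\ \le\ 1-\frac1{\kappa^2}+\frac{C_\delta}{\kappa^2}\,\varphi\!\left(\tau\log\Big(e+\frac{\kappa^2}{\tau}\Big)\right)\ \le\ 1-\frac1{\kappa^2}+2C_\delta\,\tau\log^2\frac e\tau.\tag{3}$$

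The bound holds for all $k$-dimensional subspaces at once, so the task vectors may be learned jointly with the representation. For the Dirichlet prior and $\delta\le\sigma/2$, it gives $R^2\to0$ whenever $k=o(V)$ and $\kappa\to1$.

### 5.1 An activation penalty makes representations economical

Consider a training mixture $\pi_{\rm tr}=(1-\varrho)\pi_{\rm major}+\varrho\pi$ with $0<\varrho\le1$. This is the major/minor mixture of [1] with an infinite minor pool. Following the unconstrained-features approach of [14], optimize over all representations $h$ and all $L$-Lipschitz decoders $g$ the objective

$$J(h,g)=\mathbb E_{\rm tr}\|g(h)-p\|^2+\alpha L^2\,\mathbb E_{\rm tr}\|h\|^2,\qquad 0<\alpha\le1.$$

The first term is the next-token Brier loss, up to an additive constant. Assume $d\ge V$, and let $J_\star$ be the minimum.

**Corollary 1.** *Let $p$ be log-concave under $\pi$. There is a universal $C'$ such that every pair $(h,g)$ satisfies*

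$$R^2\le C'\left(\frac{J(h,g)-J_\star}{\alpha\varrho^2\sigma^2}+\tau\log^2\frac e\tau\right),$$

*where $R^2$, $\sigma$ and $\tau$ are computed under $\pi$.*

### 5.2 Long-context stability at the parametric rate also suffices

Property P0 of [1] says that the within-task variance of $h_t$ tends to zero. A quantitative form of P0 can replace the condition $\kappa\approx1$.

**Proposition 1.** *Let $p\sim\operatorname{Dir}(\mathbf 1_V)$, let the tokens be i.i.d. from $p$, and let $t\ge2$ and $k\le V-1$. Suppose the cell mean $h=\mathbb E[h_t\mid p,s_t=a_\star]$ is $(L,\delta)$-decodable. Put*

$$\Gamma=\mathbb E_p\operatorname{Cov}(h_t\mid p,s_t=a_\star),\qquad \omega=L^2(t-1)(V+1)\|\Gamma\|_{\rm op}.$$

*Then $R^2\le\omega\tau\,(1-\delta/\sigma)^{-2}$.*

The empirical unigram of the first $t-1$ tokens has $L=\omega=1$ and $\delta=0$. It attains equality when $\mathcal T$ is spanned by differences of probability vectors. Sec. A.3 proves the results of this section.

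## 6 The bounds are optimal

**Theorem 4 (Matching constructions).** *Fix $L>0$, $0\le\delta<\sigma$ and $d\ge V+k$.*

*(a) For every log-concave $p$ with $k\le\operatorname{rank}\operatorname{Cov}(p)$ and every $\kappa\ge1$, some $(L,\delta)$-decodable representation with this value of $\kappa$ has*

$$L^2v_\perp=(1-\tau)(\sigma-\delta)^2,\qquad R^2=1-\frac{1-\tau}{\kappa^2}.$$

*(b) There is a universal $c_0>0$ with the following property. For $p\sim\operatorname{Dir}(\mathbf 1_V)$, every $1\le k\le V-1$ and every $a\ge1$, some $(L,\delta)$-decodable representation has*

$$L^2v_\parallel=a(\sigma-\delta)^2,\qquad L^2v_\perp\le(\sigma-\delta)^2\Big[1-c_0\,\varphi\big(\tau\log(e+a/\tau)\big)\Big].$$

*In both cases, $\mathcal T$ can be taken to be the span of the differences of $k+1$ task vectors.*

Take $\delta\le\sigma/2$. By Theorem 3 and part (a), the largest possible $R^2$ is $1-\kappa^{-2}+o(1)$ as $\tau\to0$. Moreover, **the largest possible $R^2$ tends to zero if and only if $\kappa\to1$ and $\tau\to0$.** In particular, Lipschitz decodability alone cannot imply near-orthogonality.

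Part (b) shows that the correction in (2) is optimal up to a constant whenever $L^2v_\parallel\ge(\sigma-\delta)^2$. The same holds for the first bound in (3) when $\kappa^2\ge2$. To see this, take $a=\kappa^2-1$ and dilate $P_{\mathcal T}h$ until the prescribed $\kappa$ is reached.

**Remark 1 (Log-concavity cannot be dropped).** Let $p$ be uniform on the $V$ vertices of the simplex, and let $k=\lceil\log^2V\rceil$. The Johnson–Lindenstrauss lemma [15] embeds these points in $\mathbb R^k$ with all distances multiplied by factors in $[1,1+o(1)]$. Then $L=1$, $\delta=0$, $\kappa\to1$ and $\tau\to0$, yet $R^2=1$.

## 7 Limitations and Future Work

The constant in Theorem 1 is large, so (2) and (3) describe high-dimensional task families and give no numerical information at $V=6$. Theorem 4(a) shows that our hypotheses cannot force $R^2$ below $\tau$. Explaining smaller observed values will require information about the architecture or the training dynamics. Our $R^2$ is centered at the OOD mean, whereas [1] centers at the mean of the major tasks, so we do not count a constant offset between the two populations. Finally, Corollary 1 describes near-minimizers and does not show that gradient descent finds them.

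## References

[1] H. Yan, H. Yang, Y. Zhong. Task vector geometry underlies dual modes of task inference in transformers. arXiv:2605.03780, 2026.

[2] R. Hendel, M. Geva, A. Globerson. In-context learning creates task vectors. *Findings of EMNLP*, 2023.

[3] E. Todd et al. Function vectors in large language models. *ICLR*, 2024.

[4] G. Petrova, P. Wojtaszczyk. Lipschitz widths. arXiv:2111.01341, 2021.

[5] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[7] B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324, 2024.

[8] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[9] Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

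[10] B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

[11] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

[12] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[13] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[14] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

[15] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[16] W. Stannat. On the validity of the log-Sobolev inequality for symmetric Fleming–Viot operators. *Ann. Probab.*, 2000.

---

**Organization of the appendix.** Sec. A proves the results in the order of the main text. Sec. B states and proves the three lemmas behind Theorem 1.

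## A Proofs of the Main Results

### A.1 Proof of Theorem 1

The first inequality in (2) holds because the mean minimizes squared distance. For the second, we observe the task-subspace component through a little noise and condition on that observation.

**Step 1: The observation carries little information.** Let $Y=P_{\mathcal T}(h-\mathbb Eh)$, and let $Z$ be an independent standard Gaussian vector in $\mathcal T$. Set

$$Q=Y+sZ,\qquad s^2=\frac{\tau\sigma^2}{kL^2},\qquad \ell=\log\Big(e+\frac{L^2v_\parallel}{\tau\sigma^2}\Big).$$

Data processing and the capacity of the Gaussian channel give

$$I(p;Q)\le I(Y;Q)\le\frac k2\log\Big(1+\frac{v_\parallel}{ks^2}\Big)\le k\ell.$$

By Lemma 3, $G:=\operatorname{Var}(\mathbb E[p\mid Q])\le4000\,\sigma^2\varphi(\tau\ell)$.

**Step 2: The remaining variance must come from the complement.** We have

$$\mathbb E\operatorname{Var}(h\mid Q)\le v_\perp+\mathbb E\|Y-Q\|^2=v_\perp+\tau\sigma^2/L^2.$$

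Taking two conditionally independent copies of $h$ shows that $\operatorname{Var}(g(h)\mid Q)\le L^2\operatorname{Var}(h\mid Q)$. The map $W\mapsto W-\mathbb E[W\mid Q]$ is an orthogonal projection on square-integrable vectors. The triangle inequality therefore gives

$$\sqrt{\sigma^2-G}=\sqrt{\mathbb E\operatorname{Var}(p\mid Q)}\le\delta+\sqrt{L^2v_\perp+\tau\sigma^2}.$$

Now use $\sqrt{\sigma^2-G}\ge\sigma-G/\sigma$ and $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$. This yields

$$L^2v_\perp\ge(\sigma-\delta)^2-2G-\tau\sigma^2.$$

Since $\tau\le\varphi(\tau\ell)$, inequality (2) follows with constant $8001\le C$. ∎

The proof does not use that $p$ is a probability vector. It applies to any log-concave target.

### A.2 Detailed Statement of Theorem 2 and Proof

**Setup.** We recall the hypotheses of [1, Theorem 4]. The map $p$ is $C^1$ near $z_0$. Its Jacobian $J_0$ at $z_0$ has rank $d_0\ge1$ and smallest nonzero singular value $\sigma_0$. Let

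$$\mathcal E=(\ker J_0)^\perp,\qquad U=(z_0+\mathcal E)\cap B(z_0,r_{\rm loc}).$$

As in their proof, $r_{\rm loc}$ is small enough that the derivative of $p$ along $\mathcal E$ stays within $\sigma_0/2$ of $J_0|_{\mathcal E}$ in operator norm on $U$. The set $\mu_\star(U)$ has diameter at most $M>0$, the decoder $g$ is $L$-Lipschitz on it, and $\|g(\mu_\star(z))-p(z)\|\le\delta$ on $U$. Being a limit of cell means, $\mu_\star$ is measurable.

The constant in (1) is $c=\sigma_0r_{\rm loc}/8$. For $s>0$ and $q>1$, define

$$\eta_q=\frac{M}{q^{d_0/k}-1},\qquad \varepsilon(s,q)=\left[\frac{(s/q-\delta)_+^2}{L^2}-\eta_q^2\right]_+^{1/2}.$$

In this notation, the formal bound of [1] is $\sup_z\operatorname{dist}(\mu_\star(z),\mathcal S)\ge\varepsilon(2c,q)$ for all $q>1$. The choice $q=2$ implies (1).

**Theorem 2 (formal version).** *Let $\Pi$ be the orthogonal projection onto the range of $J_0$, and put $F(z)=\Pi(p(z)-p(z_0))$. There is a law $\pi$ on $U$ under which $F(z)$ is uniform on a $d_0$-dimensional ball of radius $4c$. For all $s>0$ and $q>1$,*

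$$\pi\big\{\operatorname{dist}(\mu_\star(z),\mathcal S)<\varepsilon(s,q)\big\}\le\Big(\frac{s}{4c}\Big)^{d_0}.$$

*In particular, $\sup_{z\in U}\operatorname{dist}(\mu_\star(z),\mathcal S)\ge\varepsilon(4c,q)$.*

*Proof.* Regard $J_0$ as an invertible map from $\mathcal E$ to its range, and take $y$ in that range with $\|y\|<4c$. The map

$$u\mapsto u+J_0^{-1}\big(y-F(z_0+u)\big)$$

is a $\frac12$-contraction that preserves the closed ball of radius $2\|y\|/\sigma_0<r_{\rm loc}$ in $\mathcal E$. Hence $y\in F(U)$. Also $\|F(z)-F(z')\|\ge\sigma_0\|z-z'\|/2$ on $U$, so $F$ has a continuous inverse. Let $\pi$ be the image under $F^{-1}$ of the uniform law on the ball of radius $4c$.

Extend $g$ to an $L$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. Choose a maximal $\eta_q$-separated subset $\{y_1,\dots,y_N\}$ of the projection of $\mu_\star(U)$ onto $\mathcal S$. The open balls in $\mathcal S$ of radius $\eta_q/2$ about these points are disjoint, and their union has diameter at most $M+\eta_q$. The isodiametric inequality gives

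$$N\le(1+M/\eta_q)^k=q^{d_0}.$$

If $\varepsilon=\varepsilon(s,q)$ is zero, the event is empty. Otherwise, on the event, $\mu_\star(z)$ lies within $(\varepsilon^2+\eta_q^2)^{1/2}=(s/q-\delta)/L$ of some $y_i$. Thus $F(z)$ lies within $s/q$ of $\Pi(g(y_i)-p(z_0))$. Comparing volumes bounds the probability by

$$N\Big(\frac{s}{4cq}\Big)^{d_0}\le\Big(\frac s{4c}\Big)^{d_0}.$$

For the last claim, let $s\uparrow4c$. ∎

### A.3 Proofs for Section 5

*Proof of Theorem 3.* By definition,

$$R^2=1-\frac{L^2v_\perp}{\kappa^2(\sigma-\delta)^2},\qquad L^2v_\parallel\le\kappa^2\sigma^2.$$

Substituting (2) gives the first inequality. For the second, use $\varphi(x)\le x\log(e/\tau)$ for $x\ge\tau$, together with

$$\log(e+\kappa^2/\tau)\le\log\kappa^2+\log(e+1/\tau)\le\kappa^2\log(e+1/\tau)\le2\kappa^2\log(e/\tau).\qquad∎$$

*Proof of Corollary 1.* Put $r=g(h)-p$. For two independent training draws, $\|p-p'\|\le\|r-r'\|+L\|h-h'\|$. By Cauchy–Schwarz,

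$$D:=\frac12\Big(\|r-r'\|^2+\alpha L^2\|h-h'\|^2-\frac{\alpha}{1+\alpha}\|p-p'\|^2\Big)\ge0.$$

Taking expectations gives $0\le\mathbb ED\le J-\frac\alpha{1+\alpha}\operatorname{Var}_{\rm tr}(p)$. The right side vanishes for

$$h=\frac{p-\mathbb E_{\rm tr}p}{(1+\alpha)L},\qquad g(h)=\mathbb E_{\rm tr}p+Lh.$$

Hence $J_\star=\frac\alpha{1+\alpha}\operatorname{Var}_{\rm tr}(p)$.

Both draws come from $\pi$ with probability $\varrho^2$. Set $\delta^2=\operatorname{Var}_\pi(r)$ and $\Delta=(J-J_\star)/(\varrho^2\sigma^2)$. Since $D\ge0$, restricting to this event gives

$$\delta^2+\alpha L^2\operatorname{Var}_\pi(h)\le\frac{\alpha\sigma^2}{1+\alpha}+\Delta\sigma^2.\tag{4}$$

The corollary is trivial if $\Delta>1/4$. Otherwise (4) gives $\delta^2\le3\sigma^2/4$, so $(\sigma-\delta)^2\ge\sigma^2/56$. The shifted decoder $g-\mathbb E_\pi r$ shows that $h$ is $(L,\delta)$-decodable under $\pi$.

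Combining (4) with $\delta^2+\alpha(\sigma-\delta)^2\ge\alpha\sigma^2/(1+\alpha)$ gives $\kappa^2-1\le56\Delta/\alpha$. Now apply Theorem 3, using $C_\delta\le56C$ and $1-\kappa^{-2}\le\kappa^2-1$. ∎

*Proof of Proposition 1.* We use the Poincaré inequality for the Dirichlet law (see [16]). For $p\sim\operatorname{Dir}(\mathbf 1_V)$ and any polynomial $F$, it states that

$$\operatorname{Var}F(p)\le\frac1V\,\mathbb E_p\operatorname{Var}_{b\sim p}\big(\partial_bF(p)\big).$$

Let $m=t-1$, let $f$ be a real function of $s_1,\dots,s_m$, and put $F(p)=\sum_sf(s)\prod_ip_{s_i}$. On the simplex, $\partial_bF=\sum_if_i(b)$, where $f_i(b)=\mathbb E[f\mid p,s_i=b]$.

Given $p$, the centered variables $f_i(s_i)-F(p)$ are projections of $f-F(p)$ onto mutually orthogonal subspaces. Therefore

$$\operatorname{Var}_{b\sim p}(\partial_bF)\le m\sum_i\operatorname{Var}(f_i(s_i)\mid p)\le m\operatorname{Var}(f\mid p).$$

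Apply this to the $k$ orthonormal coordinates of $P_{\mathcal T}h_t$, with $s_t=a_\star$ fixed. We obtain

$$L^2v_\parallel\le\frac{L^2km\|\Gamma\|_{\rm op}}{V}=\omega\tau\sigma^2.$$

Divide by $L^2\operatorname{Var}(h)\ge(\sigma-\delta)^2$. ∎

### A.4 Proof of Theorem 4

It suffices to treat $L=1$ and $\delta=0$. For general parameters, multiply the representation by $(1-\delta/\sigma)/L$ and decode it to $\mathbb Ep+(1-\delta/\sigma)(p-\mathbb Ep)$. Note also that dilating $P_{\mathcal T}h$ by a factor of at least $1$ preserves decodability.

**Part (a).** Let $\mathcal T$ be spanned by the top $k$ eigenvectors of $\operatorname{Cov}(p)$, and set

$$h=(sP_{\mathcal T}+P_{\mathcal T^\perp})(p-\mathbb Ep),\qquad s^2\tau+1-\tau=\kappa^2.$$

Then $s\ge1$, so the inverse map is $1$-Lipschitz. We have $v_\parallel=s^2\tau\sigma^2$ and $v_\perp=(1-\tau)\sigma^2$, which gives both identities. For the training tasks, take $k+1$ affinely independent predictions near $\mathbb Ep$ in $\mathbb Ep+\mathcal T$.

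**Part (b).** If $V<1000$, use part (a) with $\kappa^2=a+1-\tau$, and note that $\tau\ge1/1000$. Assume now that $V\ge1000$. We store the locations of a few unusually likely tokens in $\mathcal T$, and remove part of their excess probability from the complement.

Put $n=V-1$ and $X=Vp$. Then $\mathbb EX=\mathbf 1$ and $n/2\le\operatorname{Var}(X)\le n$.

**Step 1: Parameters.** Set

$$\ell=\log(e+a/\tau),\qquad x=\min\{1,\tau\ell\},\qquad w=\log(e/x),$$

$$b=\lfloor e^{w/32}\rfloor,\qquad j=\Big\lceil\frac{nx}{32w}\Big\rceil,\qquad u=2+\tfrac12\log b.$$

Then $\varphi(\tau\ell)=xw$, $x\ge\tau\ge1/n$, $1\le w\le2\ell$, and $w/2\le nx\le k\ell$. It follows that

$$\frac{nx}{32w}\le j\le\frac{3nx}{w},\qquad \frac w{64}\le u\le3w,$$

and hence

$$2^{-17}nxw\le ju^2\le27\,nxw.\tag{5}$$

Since $xb\le2$, we have $jb\le(en)^{1/32}+n/16\le V$. Finally, $N=(b+1)^j$ satisfies

$$\log N\le\Big(1+\frac{nx}{32w}\Big)\Big(1+\frac w{32}\Big)\le1+\frac w{32}+\frac{nx}{16}\le1+\frac{k\ell}8.\tag{6}$$

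**Step 2: The representation.** Fix $j$ disjoint blocks of $b$ coordinates. In each block, select the first index with $X_i\in[u,16u]$, if there is one. The selected set $S$ takes at most $N$ values. For a universal $\theta\in(0,\frac12]$ chosen below, put

$$W=X-\theta u\mathbf 1_S,\qquad \eta^2=64\theta ju^2.$$

By volume, a maximal $\eta$-separated subset of the ball of radius $\eta N^{1/k}$ in $\mathbb R^k$ has at least $N$ points. Assign distinct points $y(S)$ of such a subset to the possible sets $S$. Let

$$h=(y(S),W)/V,\qquad \mathcal T=\mathbb R^k\times\{0\}.$$

Consider two inputs $X,X'$. If $S=S'$, then $W-W'=X-X'$. Otherwise, since the coordinates are nonnegative, each $i\in S\setminus S'$ satisfies

$$(X_i-X_i')^2-(W_i-W_i')^2\le2\theta u(X_i-X_i')\le32\theta u^2.$$

The same final bound holds on $S'\setminus S$, and all other coordinates contribute zero. As $|S\triangle S'|\le2j$,

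$$\|X-X'\|^2\le\|W-W'\|^2+\eta^2\le\|W-W'\|^2+\|y(S)-y(S')\|^2.$$

Thus $p$ is a $1$-Lipschitz function of $h$.

**Step 3: Variance inside $\mathcal T$.** By (5) and (6),

$$\operatorname{Var}(y(S))\le\eta^2N^{2/k}\le1728e^2\theta n\cdot xw\,e^{\ell/4}.$$

Using $xw\le2\sqrt x\le2\sqrt{\tau\ell}$ and $\ell\le e^{\ell/2}$, we get

$$xw\,e^{\ell/4}\le2\sqrt{\tau e^\ell}=2\sqrt{e\tau+a}\le4a.$$

A sufficiently small universal $\theta$ therefore gives $v_\parallel\le a\sigma^2$.

**Step 4: Variance outside $\mathcal T$.** Write $X_i=E_i/\bar E$, where the $E_i$ are independent standard exponentials and $\bar E$ is their average. We have $\mathbb P(E_i\in[2u,8u])\ge e^{-4}/(2b)$. Chebyshev's inequality gives $\mathbb P(\bar E\notin[\frac12,2])\le4/V$. Each block thus contributes an index with probability at least

$$1-\exp(-e^{-4}/2)-4/V\ge1/200.$$

On $S$ we have $X_i-1\ge u/2$, so

$$\operatorname{Var}(W)\le\mathbb E\|W-\mathbf 1\|^2\le\operatorname{Var}(X)-(\theta-\theta^2)u^2\,\mathbb E|S|\le\operatorname{Var}(X)-\frac{\theta ju^2}{400}.$$

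By (5), this is the claimed bound on $v_\perp$.

Both $S=\varnothing$ and $S\ne\varnothing$ have positive probability, so $v_\parallel>0$. Dilate $y$ until $v_\parallel=a\sigma^2$.

Finally, any $k+1$ training tasks form a null set. Represent them by affinely independent points of $\mathcal T$, at distance at least $\sqrt2$ from one another and from the bounded range of $h$. The simplex has diameter $\sqrt2$, so decoding remains $1$-Lipschitz. ∎

## B Technical Lemmas and Proofs

A random vector is *isotropic* if it has mean zero and identity covariance. We use two external results.

**Quadratic forms** [11, Theorem 1.2]. If $Y$ is isotropic and log-concave and $M$ is symmetric, then

$$\operatorname{Var}\langle MY,Y\rangle\le8\|M\|_{\rm HS}^2.$$

Take $M=\mathbb E[Y_iYY^\top]$. Then $\|M\|_{\rm HS}^2=\operatorname{Cov}(Y_i,\langle MY,Y\rangle)\le\sqrt8\,\|M\|_{\rm HS}$. As observed in [11], this gives

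$$\sum_{j,l}\big(\mathbb E\,Y_iY_jY_l\big)^2\le8\qquad\text{for every }i.\tag{7}$$

**Stochastic localization** [6; 7, Secs. 6–7]. Let $X\in\mathbb R^n$ be isotropic, log-concave and compactly supported. Let $\nu_t$ be its conditional law given $(sX+B'_s)_{s\le t}$, where $B'$ is an independent Brownian motion. Then $\nu_t$ is log-concave. Its mean $m_t$ and covariance $A_t$ satisfy $A_0=\mathrm{Id}$ and $0\prec A_t\preceq t^{-1}\mathrm{Id}$. For a Brownian motion $B$ in the observation filtration,

$$X=\int_0^\infty A_t\,dB_t,\qquad dA_t=\sum_lH_{l,t}\,dB_t^l-A_t^2\,dt,$$

where $H_{l,t}=\int(x-m_t)_l\,(x-m_t)(x-m_t)^\top\,d\nu_t(x)$.

**Lemma 1 (Few large eigenvalues).** *For $0<t\le1/144$, the expected number of eigenvalues of $A_t$ exceeding $4$ is at most $ne^{-1/(576t)}$.*

*Proof.* Fix $\beta\ge1$ and define

$$f(x)=\int_0^xe^{-\beta/y}\,dy,\qquad \psi(x)=\beta xe^{-\beta/x},\qquad \Phi(t)=\mathbb E\operatorname{tr}f(A_t).$$

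Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $A_t$. In an eigenbasis, the third central moments of $\nu_t$ are $\sqrt{\gamma_i\gamma_j\gamma_l}\,\zeta_{ijl}$, where $\zeta$ is the third-moment tensor of an isotropic log-concave vector.

Apply Itô's formula to $\operatorname{tr}f(A_t)$. Compact support makes the stochastic integral a martingale. Dropping the negative drift $-\operatorname{tr}(f'(A_t)A_t^2)$ gives

$$\Phi'(t)\le\frac12\,\mathbb E\sum_{i,j,l}\zeta_{ijl}^2\,\gamma_i\gamma_j\gamma_l\,\frac{f'(\gamma_i)-f'(\gamma_j)}{\gamma_i-\gamma_j},$$

where the quotient means $f''(\gamma_i)$ when $\gamma_i=\gamma_j$. The mean value theorem for $y\mapsto e^{-\beta y}$ gives

$$\gamma_i\gamma_j\,\frac{f'(\gamma_i)-f'(\gamma_j)}{\gamma_i-\gamma_j}=\frac{e^{-\beta/\gamma_i}-e^{-\beta/\gamma_j}}{1/\gamma_j-1/\gamma_i}\le\beta e^{-\beta/\max\{\gamma_i,\gamma_j\}}.$$

The coefficient of $\zeta_{ijl}^2$ in the sum is therefore at most

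$$\psi(\max\{\gamma_i,\gamma_j,\gamma_l\})\le\psi(\gamma_i)+\psi(\gamma_j)+\psi(\gamma_l).$$

By (7) and the symmetry of $\zeta$, we obtain $\Phi'(t)\le12\,\mathbb E\sum_i\psi(\gamma_i)$.

Next,

$$x^2e^{-\beta/x}=\int_0^x(2y+\beta)e^{-\beta/y}\,dy\le(2x+\beta)f(x).$$

Thus $\psi(x)\le3\beta^2f(x)$ for $x\ge1$. Since $\psi$ is increasing, $\psi(x)\le3\beta^2f(1)$ for $x\le1$. It follows that

$$\Phi'\le36\beta^2\big(\Phi+nf(1)\big).$$

As $\Phi(0)=nf(1)\le ne^{-\beta}$, Grönwall's inequality gives $\Phi(t)\le2ne^{-\beta+36\beta^2t}$.

Finally, $f(4)\ge2e^{-\beta/2}$, so the expected count is at most $ne^{-\beta/2+36\beta^2t}$. Choose $\beta=1/(144t)$. ∎

**Lemma 2 (Subgaussian approximation).** *Let $X\in\mathbb R^n$ be isotropic and log-concave, and let $w\ge1$. There is a coupling of $X$ with a random vector $U$ such that*

$$\mathbb E\|X-U\|^2\le576\,ne^{-w},\qquad \mathbb Ee^{\langle\theta,U\rangle}\le e^{576w\|\theta\|^2}\quad\text{for all }\theta\in\mathbb R^n.$$

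*Proof.* Assume first that $X$ has compact support. Put $T=1/(576w)$, and let $\Pi_t$ be the spectral projection of $A_t$ onto eigenvalues above $4$. Define

$$U=\int_0^TA_t(\mathrm{Id}-\Pi_t)\,dB_t+\int_T^\infty A_t\,dB_t.$$

The martingale defining $\langle\theta,U\rangle$ has quadratic variation at most $(16T+1/T)\|\theta\|^2\le1152w\|\theta\|^2$. Its exponential supermartingale gives the second bound.

Itô's isometry, the bound $A_t\preceq t^{-1}\mathrm{Id}$ and Lemma 1 give the first:

$$\mathbb E\|X-U\|^2=\int_0^T\mathbb E\operatorname{tr}(A_t^2\Pi_t)\,dt\le n\int_0^Tt^{-2}e^{-1/(576t)}\,dt=576\,ne^{-w}.$$

For general $X$, condition on increasing balls and renormalize affinely. This produces compactly supported isotropic log-concave vectors $X_m$ converging to $X$ in law. The corresponding pairs $(X_m,U_m)$ have bounded second moments, so a subsequence converges in law. Both bounds pass to the limit because their integrands are nonnegative and continuous. ∎

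**Lemma 3 (Variance explained by limited information).** *Let $X$ be log-concave with total variance $\sigma^2$, and let $\tau$ be the share of its top $k$ principal components. If $I(X;Q)\le k\ell$ with $\ell\ge1$, then*

$$\operatorname{Var}(\mathbb E[X\mid Q])\le4000\,\sigma^2\varphi(\tau\ell).$$

*Proof.* **Step 1: The isotropic case.** We show that for isotropic log-concave $X\in\mathbb R^n$ and $b>0$,

$$I(X;Q)\le b\quad\Longrightarrow\quad\operatorname{Var}(\mathbb E[X\mid Q])\le4000\,n\,\varphi(b/n).\tag{8}$$

This is trivial for $b\ge n$. Otherwise let $w=\log(en/b)$, and take $U$ from Lemma 2, conditionally independent of $Q$ given $X$. Then $I(U;Q)\le b$.

Let $D_Q$ be the relative entropy of the law of $U$ given $Q$ with respect to the law of $U$. The Donsker–Varadhan inequality gives, for every $\theta$,

$$\langle\theta,\mathbb E[U\mid Q]\rangle\le D_Q+576w\|\theta\|^2.$$

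Optimizing over $\theta$ yields $\|\mathbb E[U\mid Q]\|^2\le2304\,wD_Q$. Since $\mathbb ED_Q=I(U;Q)\le b$,

$$\sqrt{\mathbb E\|\mathbb E[X\mid Q]\|^2}\le48\sqrt{wb}+\sqrt{576\,b/e}\le63\sqrt{wb}.$$

As $wb=n\varphi(b/n)$, this proves (8).

**Step 2: General covariance.** Let $\lambda_i>0$ be the nonzero covariance eigenvalues in decreasing order, and let $\xi_i$ be the standardized principal coordinates of $X$. Put $n(u)=\#\{i:\lambda_i>u\}$. Then

$$\operatorname{Var}(\mathbb E[X\mid Q])=\int_0^{\lambda_1}\sum_{i\le n(u)}\operatorname{Var}(\mathbb E[\xi_i\mid Q])\,du.$$

Each vector $(\xi_1,\dots,\xi_{n(u)})$ is isotropic and log-concave, and has mutual information at most $k\ell$ with $Q$. Apply (8), followed by Jensen's inequality for the probability measure $n(u)\,du/\sigma^2$:

$$\begin{aligned}\operatorname{Var}(\mathbb E[X\mid Q])&\le4000\int_0^{\lambda_1}n(u)\,\varphi\Big(\min\Big\{1,\frac{k\ell}{n(u)}\Big\}\Big)\,du\\&\le4000\,\sigma^2\,\varphi\Big(\frac1{\sigma^2}\int_0^{\lambda_1}\min\{n(u),k\ell\}\,du\Big).\end{aligned}$$

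The last integral is at most

$$\ell\int_0^{\lambda_1}\min\{n(u),k\}\,du=\ell(\lambda_1+\dots+\lambda_k)=\ell\tau\sigma^2.$$

Monotonicity of $\varphi$ completes the proof. ∎
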